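# ONE LEMMA AND ONE CHANGE OF MEASURE FOR LEARNING RULES FROM EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner observing noisy tokens of many types may have to decide whether it faces noise, stable exceptions, or one of $M$ rules. Anonymous (2026) proved that this takes $\Theta((\log M+\log(1/\delta))/(\alpha q^2))$ tokens, where $\alpha$ is the rule separation, $q$ the channel quality and $\delta$ the error probability. We give a short, self-contained proof of the full theorem, including its one-repeated-type design. For the upper bound, noise and exceptions are both treated as the zero rule, so one lemma handles both stages of the design. For the lower bound, we select the rule that the estimator is least likely to report by mistake and apply Jensen's inequality once. The proof needs no Hoeffding or Fano inequality, no data processing, and no property of entropy or divergence. Its explicit bounds are at least as good as the original ones.

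## 1 INTRODUCTION

A deviation from a known pattern raises two questions. Does it recur when the same item is observed again, and can it be predicted from the item's features? In *Statistical Limits of Learning Rules from Exceptions*, Anonymous (2026) determines how many observations are needed to answer both. We call that work the source paper. Its main theorem is

$$B^\star(\delta)=\Theta\left(\frac{\log M+\log(1/\delta)}{\alpha q^2}\right),$$

with the rate achieved by observing one type many times and all other types once.

The original proof consists of four arguments. A concentration bound handles the repeated type, and a likelihood analysis with two affinity calculations handles the other types. A two-point test then gives the $\log(1/\delta)$ lower bound, and Fano's inequality gives the $\log M$ lower bound.

Two arguments suffice. First, the two stages of the design are the same estimation problem: a token has mean $qf(X)$, and $f$ must be selected from a finite list. The list is $\{-1,0,1\}$ for the repeated type, and it is the rule class together with $0$ for the other types.

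Second, the two terms of the lower bound have the same cause. An error probability of $\delta$ is shared among $M-1$ wrong rules, so some wrong rule is reported with probability at most $\delta/(M-1)$. When that rule is true, it must be reported with probability at least $3/4$. Raising a probability by a factor of order $M/\delta$ requires evidence of order $\log(M/\delta)$.

**Roadmap.**

- Section 2 credits the ingredients, and Section 3 recalls the model.
- Section 4 states the main theorem and describes its proof.
- Section 5 gives a by-product for the source paper's second theorem.
- Appendices A and B contain the entire proof of the main theorem. Appendix C proves the by-product.

## 2 RELATED WORK

The model, both theorems and the two-stage design are due to the source paper, whose proof of the main theorem is the only one we know. Learning a finite class under label noise goes back to Angluin and Laird (1988). Bounding the error of maximum likelihood through the square root of a likelihood ratio is classical (Chernoff, 1952), and the source paper already does so in its second stage. The Cauchy–Schwarz estimate in our lemma is the Bernoulli case of an inequality of Le Cam; see Gerchinovitz et al. (2020, Section 4.2). Our change is to express every hypothesis as a conditional mean, so that this one estimate covers all comparisons in both stages.

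The closest predecessor of our lower bound is the inequality of Gushchin (2003) and Birgé (2005), which also compares the probabilities $1-\delta$ and $\delta/(M-1)$. Citing it would yield both logarithmic terms at once, but would move the work into the citation. The proofs of Birgé (2005) and Massart (2007) use the variational formula for relative entropy. The simplified proof of Gerchinovitz et al. (2020) uses data processing, joint convexity and an estimate of the binary divergence. Our Jensen step is the elementary half of the variational formula, applied to a multiple of an indicator, and it yields essentially inequality (10) of Gerchinovitz et al. Selecting one least likely output is a device from coding converses (Shannon et al., 1967). We claim neither device as new.

Venkataramanan and Johnson (2018) and Baraud (2018) give other short routes to multiple-testing bounds. Their Fano-type consequences supply only the $\log M$ term. Their bounds based on a fixed higher moment of the likelihood ratio do not directly give the theorem, because heavy repetition loses the factor $\alpha$ (Section 6).

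## 3 PROBLEM FORMULATION

### 3.1 Types and tokens

A design is a list of counts $r_1,\dots,r_T$, with budget $B=\sum_i r_i$. As in the source paper, the counts are fixed before sampling. The learner sees independent types $X_i\sim P_X$ and tokens $Y_{i1},\dots,Y_{ir_i}\in\{-1,+1\}$ for each type. The noise signs $\xi_{ij}$ are independent of each other and of the types and their states. They have known mean $q=1-2\eta\in(0,1)$, where $\eta$ is the noise rate.

### 3.2 The three worlds

Let $\mathcal G$ be a class of $M$ rules $g:\mathcal X\to\{-1,+1\}$. The data come from one of the following worlds.

- **Noise, $\mathsf N$.** All tokens are independent uniform signs, independent of the types.
- **Exceptions, $\mathsf E$.** Here $Y_{ij}=Z_i\xi_{ij}$, where the states $Z_i$ are independent uniform signs, independent of the types.
- **Rule, $\mathsf R_g$.** Here $Y_{ij}=Z_i\xi_{ij}$, where $Z_i=g(X_i)$.

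A rule is *balanced* if $\mathbb E\,g(X)=0$.

### 3.3 Separation and risk

Write $d(g,h)=P_X(g(X)\ne h(X))$. An estimator must name the true one of the $M+2$ hypotheses $\mathsf N$, $\mathsf E$ and $\mathsf R_g$, $g\in\mathcal G$. Let $B^\star(\delta)$ be the smallest budget at which some design and estimator err with probability at most $\delta$ under every hypothesis. Logarithms are natural.

## 4 MINIMAX TOKEN COMPLEXITY

**Theorem 1** (Anonymous, 2026, Theorem 1). *Let $0<q\le q_0<1$, $\kappa\ge1$, $M\ge4$ and $0<\delta\le1/4$. Assume that the rules are balanced and that $0<\alpha\le d(g,h)\le\kappa\alpha$ whenever $g\ne h$. Then*

$$\frac{1-q_0}{8\kappa}\cdot\frac{\log M+\log(1/\delta)}{\alpha q^2}\;\le\;B^\star(\delta)\;\le\;19\cdot\frac{\log M+\log(1/\delta)}{\alpha q^2}.$$

*The upper bound holds for a design with $O(q^{-2}\log(1/\delta))$ tokens of one type and a single token of each other type.*

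The upper bound rests on the following table of conditional token means, in which $Z_1$ is the state of the repeated type.

| World | Repeated type, given its state | Singleton type, given $X$ |
|---|---|---|
| $\mathsf N$ | $0$ | $0$ |
| $\mathsf E$ | $qZ_1$ | $0$ |
| $\mathsf R_g$ | $qZ_1$ | $qg(X)$ |

The two means determine the hypothesis, and Lemma 1 recovers each of them.

The lower bound involves just two rules, chosen after the estimator is fixed. Their likelihood ratio is $\big(\frac{1+q}{1-q}\big)^S$, where $S$ is the number of tokens that match the first rule minus the number that match the second. Jensen's inequality requires only the mean of $S$. By linearity, that mean does not depend on how the tokens are grouped.

## 5 BALANCED REPLICATION

The source paper also considers designs that give every type $r$ tokens, with one known balanced rule $g$. Let $P_{\mathsf N},P_{\mathsf E},P_{\mathsf R}$ be the three laws of $(g(X),Y_1,\dots,Y_r)$. The Chernoff information between densities $p$ and $p'$ is $-\log\inf_{0\le s\le1}\int p^s(p')^{1-s}$. Let $\Gamma_q(r)$ be the smallest of the three pairwise Chernoff informations, divided by $r$.

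**Theorem 2** (Anonymous, 2026, Theorem 2, with explicit constants). *For $0<q<1$, any integer $r^\star\ge1$ maximizing $\Gamma_q$ obeys*

$$\frac1{18q^2}<r^\star<\frac{25}{q^2}.$$

The source paper proves the order $q^{-2}$ for $q\le1/2$. We keep its plan and its second-moment calculation. The inequality behind Lemma 1 replaces its threshold tests and its passage through total variation. Theorem 1 does not depend on this result.

## 6 DISCUSSION

The table lists what each proof of Theorem 1 has to establish.

| Task | Source paper | This paper |
|---|---|---|
| Detect persistence | Rademacher tail lemma; two error bounds for a threshold test | Lemma 1 |
| Identify the rule | Likelihood bound; separate affinities for rule versus rule and rule versus exception | Lemma 1 again |
| Obtain $\log(1/\delta)$ | Divergence of a grouped design; data processing; binary divergence estimate | Pigeonhole and display (2) |
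| Obtain $\log M$ | Fano's inequality; mutual information; convexity bound for a mixture | Already contained in (2) |

Substituting the Birgé–Gushchin inequality into the original proof would merge the last two rows. The first two rows would remain, as would the divergence calculation and the proof of that inequality. Here the choice of a single rule removes the averaging over hypotheses, and display (2) is the only inequality between the two laws.

It matters that (2) uses only the mean of the log likelihood ratio. For one type observed $r$ times and two rules at distance $d$, the second moment of the likelihood ratio is $1-d+d\lambda^r$, where $\lambda=1+4q^2/(1-q^2)$. Its logarithm is asymptotic to $r\log\lambda$ as $r\to\infty$, with no factor $d$. A direct second-moment argument therefore misses the $1/\alpha$ for heavily repeated designs.

The proof also shows where each assumption enters. The upper bound uses only $d\ge\alpha$. The lower bound uses only that all rules lie within $\kappa\alpha$ of one of them. Neither uses balance.

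## 7 CONCLUSION

The minimax law follows from one estimation lemma, applied twice, and one change of measure between two rules. The only tools are the inequalities of Cauchy–Schwarz, Markov and Jensen, together with the union bound.

## A PROOF PRELIMINARIES

**Lemma 1** (Selecting a conditional mean). *Let $\mathcal F$ consist of $m+1$ functions $\mathcal X\to[-1,1]$, with $\mathbb E(f(X)-f'(X))^2\ge a$ for all distinct $f,f'\in\mathcal F$. Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $Y$ is a sign and $\mathbb E[Y\mid X]=qf(X)$ for some $f\in\mathcal F$. If $\hat f$ maximizes $L(f')=\prod_{i}(1+qf'(X_i)Y_i)$ over $f'\in\mathcal F$, then*

$$P(\hat f\ne f)\le m\,e^{-naq^2/8}.$$

*Proof.* If a sign $Y$ has mean $u$, and $|u|,|v|<1$, then

$$\mathbb E\sqrt{\frac{1+vY}{1+uY}}=\frac{\sqrt{1+u}\sqrt{1+v}+\sqrt{1-v}\sqrt{1-u}}2\le\frac{\sqrt{(2+u-v)(2+v-u)}}2\le1-\frac{(u-v)^2}8,\tag{1}$$

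by Cauchy–Schwarz and $\sqrt{1-x}\le1-x/2$. Fix $f'\ne f$. Apply (1) conditionally on $X_i$, with $u=qf(X_i)$ and $v=qf'(X_i)$, and average over $X_i$. Markov's inequality and independence give

$$P\big(L(f')\ge L(f)\big)\le\mathbb E\sqrt{L(f')/L(f)}\le(1-aq^2/8)^n\le e^{-naq^2/8}.$$

Sum over the $m$ choices of $f'$. □

## B PROOF OF THEOREM 1

Put $K=M/\delta$, so that $K\ge16$ and $\log K=\log M+\log(1/\delta)$.

**Upper bound.** Observe the first type $r$ times and $n$ further types once each, where

$$r=\left\lceil\frac8{q^2}\log\frac4\delta\right\rceil,\qquad n=\left\lceil\frac8{\alpha q^2}\log\frac{2M}\delta\right\rceil.$$

Set $Z_1=0$ under $\mathsf N$. In every world, the tokens of the first type are then iid with mean $qZ_1$, given $Z_1$. Apply Lemma 1 on a one-point input space, with $\mathcal F=\{-1,0,1\}$ and $a=1$. It recovers $Z_1$ except with probability at most $2e^{-rq^2/8}\le\delta/2$.

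The singleton observations are iid with $\mathbb E[Y\mid X]=qf(X)$, where $f=g$ under $\mathsf R_g$ and $f=0$ otherwise. Apply Lemma 1 with $\mathcal F=\mathcal G\cup\{0\}$ and $a=\alpha$, which is valid because $\mathbb Eg^2=1\ge\alpha$ and $\mathbb E(g-h)^2=4d(g,h)\ge\alpha$. It recovers $f$ except with probability at most $Me^{-n\alpha q^2/8}\le\delta/2$.

Report $\mathsf N$ if $\hat Z_1=0$. Otherwise report $\mathsf E$ if $\hat f=0$, and $\mathsf R_{\hat f}$ if $\hat f\ne0$. The report is correct whenever both estimates are, so its error probability is at most $\delta$. Finally, $M\ge4$, $\alpha\le1$ and $K\ge16$ give

$$r+n\le\frac{8\log K+10\log K}{\alpha q^2}+2\le\frac{19\log K}{\alpha q^2}.$$

**Lower bound.** Take any design of budget $B$ and any estimator with error at most $\delta$. If the estimator is randomized, count its independent seed as part of the data. Write $P_g$ for the law of the data under $\mathsf R_g$.

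Fix $h\in\mathcal G$. Under $P_h$, the other $M-1$ rules are reported with total probability at most $\delta$. Hence, for some $g\ne h$, the event $A=\{\text{the report is }\mathsf R_g\}$ satisfies

$$P_h(A)\le\frac\delta{M-1}\le\frac2K,\qquad P_g(A)\ge1-\delta\ge\frac34.$$

Define

$$\rho=\frac{1+q}{1-q},\qquad S=\sum_{i:\,g(X_i)\ne h(X_i)}\ \sum_{j=1}^{r_i}Y_{ij}\,g(X_i).$$

The types have the same law under both rules, as do the tokens of types on which the rules agree. Any other token is $\rho$ times as likely under the rule it matches as under the other rule. Thus $dP_h/dP_g=\rho^{-S}$. Under $P_g$ we have $Y_{ij}g(X_i)=\xi_{ij}$, so $\mathbb E_gS=q\,d(g,h)B\le q\kappa\alpha B$.

Changing measure and applying Jensen's inequality to the exponential function, we get

$$K^{1/2}\ge3\ge\mathbb E_h\big[K^{\mathbf 1_A}\big]=\mathbb E_g\big[K^{\mathbf 1_A}\rho^{-S}\big]\ge K^{P_g(A)}\rho^{-\mathbb E_gS}\ge K^{3/4}\rho^{-q\kappa\alpha B}.\tag{2}$$

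So $q\kappa\alpha B\log\rho\ge\frac14\log K$. Since $\log\rho\le\rho-1\le2q/(1-q_0)$,

$$B\ge\frac{1-q_0}{8\kappa}\cdot\frac{\log K}{\alpha q^2}.\qquad\square$$

## C PROOF OF THEOREM 2

Let $L_\pm=\prod_{j\le r}(1\pm qg(X)Y_j)$ and $\bar L=(L_++L_-)/2$. The densities of $P_{\mathsf N},P_{\mathsf E},P_{\mathsf R}$ with respect to $P_{\mathsf N}$ are $1,\bar L,L_+$. Expectations without a subscript are under $P_{\mathsf N}$, where the signs $g(X)Y_j$ are iid uniform. Therefore

$$\mathbb EL_\pm^2=(1+q^2)^r,\qquad L_+L_-=(1-q^2)^r,\qquad\mathbb E\sqrt{L_\pm}\le e^{-rq^2/8},$$

the last by (1) with $u=0$ and $v=\pm q$.

**An upper bound for every $r$.** The first two formulas give $\mathbb E\bar L^2\le\cosh(rq^2)\le e^{r^2q^4/2}$. Let $s\in[0,1]$. Jensen's inequality for the convex function $x^{s-1}$, and the bound $\bar L\ge L_+/2$, give respectively

$$\mathbb E\bar L^s=\mathbb E_{\mathsf E}\bar L^{s-1}\ge(\mathbb E\bar L^2)^{s-1}\ge e^{-r^2q^4/2},\qquad\mathbb E\big[\bar L^sL_+^{1-s}\big]\ge\frac12.$$

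Hence

$$\Gamma_q(r)\le\min\left\{\frac{rq^4}2,\ \frac{\log2}r\right\}.\tag{3}$$

**A lower bound for one $r$.** Take $r=\lceil8/q^2\rceil\le9/q^2$ and $s=1/2$. From $\sqrt{\bar L}\le(\sqrt{L_+}+\sqrt{L_-})/\sqrt2$ we obtain

$$\mathbb E\sqrt{L_+}\le\frac1e,\qquad\mathbb E\sqrt{\bar L}\le\frac{\sqrt2}e,\qquad\mathbb E\sqrt{L_+\bar L}\le\frac{1+e^{-4}}{\sqrt2}.$$

All three numbers are below $3/4<e^{-1/4}$, so $\Gamma_q(r)>1/(4r)\ge q^2/36$.

Every maximizer therefore has $\Gamma_q(r^\star)>q^2/36$. By (3), this forces $r^\star>1/(18q^2)$ and $r^\star<36(\log2)/q^2<25/q^2$. □
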